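\documentclass[reqno]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage[margin=1.1in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\cR}{\mathcal R}
\newcommand{\cP}{\mathcal P}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\cone}{cone}
\newcommand{\eoproof}{\hspace*{\fill}$\square$\vspace{5pt}}

\title{Vertex and Circuit Enumeration for Nearly Totally Unimodular Polyhedra}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
The polyhedral model of Borgwardt and Viss encodes the feasible or sign-compatible circuits of a polyhedron as extreme rays of a cone. Listing these circuits is as hard as listing the vertices of a polytope, and no general algorithm is known whose running time is polynomial in the input and output sizes.

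We give such an algorithm for pointed rational polyhedra whose constraint matrix is given as the sum of a totally unimodular matrix and a matrix of fixed rank $k$. This covers totally unimodular systems with a fixed number of arbitrary side constraints and side variables. The algorithm lists the vertices and extreme rays together, for any right-hand side and any amount of degeneracy. The degree of the polynomial depends on $k$. For the same matrices, the circuits that obey any prescribed sign restrictions can be listed in polynomial total time.
\end{abstract}

\section{Introduction}

Circuits entered linear programming through the elementary vectors of Rockafellar \cite{r-69} and the test sets of Graver \cite{g-75}. Let $P=\{x\in\R^n\colon Ax=b,\ Bx\le d\}$ be a pointed polyhedron with $m_B$ inequalities. Its \emph{circuits} are the vectors $g\in\ker(A)\setminus\{0\}$ for which $Bg$ has minimal support, taken up to positive scaling. They include all edge directions of $P$.

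Borgwardt and Viss \cite{bv-18} showed that, apart from at most $m_B$ trivial rays, the extreme rays of the cone
\[
C_{A,B}=\{(x,y^+,y^-)\colon Ax=0,\ Bx=y^+-y^-,\ y^+,y^-\ge0\}
\]
are the circuits of $P$. Faces of this cone select the circuits used in augmentation schemes and circuit walks: those that are strictly feasible at a point, and those that are sign-compatible with a direction. Any vertex enumeration algorithm can therefore list these sets. However, the model can be highly degenerate, and the standard algorithms come with no polynomial guarantee on it. We ask when the enumeration is possible in \emph{polynomial total time}, that is, in time polynomial in the sizes of the input and the output.

\subsection{Vertex and Circuit Enumeration}

Without sign restrictions the answer is known. The vectors $Bg$ represent the circuits of a linear matroid, and these can be listed in polynomial total time by results of Seymour \cite{s-94} and Khachiyan et al.\ \cite{k-05}. With sign restrictions, the problem contains vertex enumeration for arbitrary polytopes, since the extreme rays of $\{x\ge0\colon Ax=0\}$ are its strictly feasible circuits at the origin.

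Vertex enumeration is known to take polynomial total time for simple polytopes \cite{af-92}, for $0/1$-polytopes \cite{bl-98,f-26}, and for polytopes of bounded branch-width \cite{rs-14}. Two results on totally unimodular matrices are closest to ours. Provan \cite{p-94} listed the vertices of network polyhedra and their duals in time quadratic in the number of vertices. Elbassioni and Makino \cite{em-20} used Seymour's decomposition theorem \cite{s-80} to obtain an incremental polynomial algorithm for $\{x\ge0\colon Ax\ge\mathbf 1\}$ when $A$ is a totally unimodular $0/1$-matrix.

These two results do not allow side constraints, and a single one can change the problem. Khachiyan et al.\ \cite{k-08} proved that the vertices of an unbounded polyhedron cannot be listed in polynomial total time unless $\mathrm P=\mathrm{NP}$. Their polyhedron is a circulation cone cut by one equation, and their output size does not count its extreme rays. Even for polytopes one cannot enumerate first and cut afterwards, because a section may have exponentially fewer vertices than the polytope it is cut from.

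\subsection{Main Results}

We say that a rational matrix $M$ is \emph{$k$-nearly totally unimodular} if it is given in the form $M=M_0+M_1$ with $M_0$ totally unimodular and $\rank(M_1)\le k$. A matrix that becomes totally unimodular after deleting $k$ rows and $k$ columns is $2k$-nearly totally unimodular. The name comes from work on such matrices in integer programming \cite{a-25}.

\begin{theorem}\label{thm:main}
Fix $k$. Let $P=\{x\in\R^n\colon Ax=b,\ Bx\le d\}$ be a pointed rational polyhedron where $\binom AB$ is $k$-nearly totally unimodular. The vertices and extreme rays of $P$ can be enumerated deterministically in time polynomial in the input size and in their total number.
\end{theorem}

For example, the theorem applies to transportation polytopes, flow polytopes and order polytopes with a fixed number of budget constraints. It also yields polynomial total time for the strictly feasible and the sign-compatible circuits of every such $P$ (Corollary~\ref{cor:circuits}).

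By \cite{k-08}, the extreme rays must be counted as soon as $k\ge1$, unless $\mathrm P=\mathrm{NP}$. The degree of our polynomial grows with $k$, and we do not optimize it. The algorithm stores its output, and we make no claim of polynomial delay.

The core of the proof concerns a cone $\{x\ge0\colon Ax=0,\ \Phi x=0\}$, where $A$ is totally unimodular and $\Phi$ has $k$ rows. In Section~\ref{sec:decomposition} we decompose $A$ along a tree. Each node of the tree has constant rank, or combines its children by flow conservation, or combines them by a potential. In Section~\ref{sec:nodes} we solve the enumeration problem at one node. The main new argument is the one for potentials. It confines a missing ray to ever smaller regions of a graph while remembering only a constant number of rays already found.

In Section~\ref{sec:global} we assemble the nodes and prove Theorem~\ref{thm:main}. We work with projections of the cone, which never have more extreme rays than the cone itself. The use of projections along a tree with small interfaces follows Reimers and Stougie \cite{rs-14}.

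\section{Cones and Their Decomposition}\label{sec:decomposition}

Throughout, all data are rational. The constants in $O(1)$ and the degrees of polynomials may depend on the parameters declared fixed.

\subsection{Faces and Projections}

For a subspace $S\subseteq\R^E$, let $S_+=\{x\in S\colon x\ge0\}$. For $\sigma\subseteq E$, let $S(\sigma)$ consist of the vectors of $S$ with support in $\sigma$. Let $S/\sigma$ be the image of $S$ under the \emph{projection} that deletes the coordinates in $\sigma$. A linear form on $S$ that vanishes on $S(\sigma)$ is also regarded as a form on $S/\sigma$.

A vector $x\in S$ is \emph{elementary} if $\dim S(\supp x)=1$. The space $S$ is \emph{regular} if each elementary vector is a multiple of a $\{0,\pm1\}$-vector. The regular spaces are the kernels, and also the row spaces, of totally unimodular matrices. Such a matrix can be computed by Gaussian elimination, and projections of regular spaces are regular \cite{o-11,s-86}.

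A \emph{ray} always means an extreme ray or a vector generating it. Two rays are \emph{adjacent} if they generate a two-dimensional face. We collect some standard facts.

\begin{lemma}\label{lem:cones}
Let $C=S_+$ have $N$ rays, and let $F$ be a face of $C$ with support $\sigma$.
\begin{enumerate}[(a)]
\item We have $F=S(\sigma)_+$ and $\spn F=S(\sigma)$. In particular, the rays of $C$ are the nonnegative elementary vectors of $S$, and their supports are pairwise incomparable.
\item The cone $C/F:=(S/\sigma)_+$ is the projection of $C$. Its $j$-dimensional faces correspond to the faces of $C$ of dimension $\dim F+j$ that contain $F$. Each ray of any projection of $C$ is the image of a ray of $C$, so a projection has at most $N$ rays.
\item For each linear form $\psi$, the rays with $\psi>0$ are connected under adjacency.
\item If $\cZ\subseteq S_+$ and $x\in\cone(\cZ)$, then $\supp x$ is the union of the supports of at most $\dim S(\supp x)$ members of $\cZ$.
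\end{enumerate}
\end{lemma}

\begin{proof}
The face $F$ contains a point that is positive on $\sigma$. Adding a large multiple of it to any $x\in S$ that is nonnegative outside $\sigma$ gives a point of $C$. This yields (a) and (b). For (c), intersect $C$ with the hyperplane $\sum_e x_e=1$. Each vertex of the resulting polytope has a $\psi$-increasing edge path to the face that maximizes $\psi$, and the graph of that face is connected. Part (d) is Carath\'eodory's theorem in $S(\supp x)$.
\eoproof\end{proof}

By linear programming, we can find a ray with $\psi>0$ if there is one, lift a ray of $C/F$ to a ray of $C$, and write a point of $C$ as a sum of rays. The rays of a face of dimension $O(1)$ can be listed by brute force. All of these operations take polynomial time.

\subsection{A Tree of Basic Pieces}

We need a tree form of Seymour's theorem. Similar forms appear in \cite{af-22,dk-14}. We derive one that refers to vectors, so that signs are accounted for.

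Call a finite set $Q=-Q\subseteq\Z^m\setminus\{0\}$ \emph{unimodular} if each linearly independent $X\subseteq Q$ generates the lattice $\Z^m\cap\spn X$. The nonzero columns of a totally unimodular matrix, together with their negatives, form such a set. The \emph{matroid of $Q$} has one element for each pair $\pm p$, and it is simple and regular. A \emph{joint} is the empty set, a pair $\{\pm p\}$, or a \emph{hexagon} $\{\pm p,\pm q,\pm(p+q)\}$ with $p,q$ independent.

Determinants in a plane $U$ are taken with respect to a basis of $\Z^m\cap U$. For independent $X,Y\subseteq Q$ the following hold.
\begin{enumerate}[(U1)]
\item A member of $Q\cap\spn X$ has coordinates in $\{0,\pm1\}$ with respect to $X$. Indeed, each nonzero coordinate is an integer, and so is its inverse, by a basis exchange.
\item If $\spn X\cap\spn Y=\{0\}$, and $p\in\spn X$ and $q\in\spn Y$ are primitive integer vectors, then $\det(p,q)=\pm1$. Indeed, an integer point $\alpha p+\beta q$ is an integer combination of $X\cup Y$, so $\alpha p$ and $\beta q$ are integral.
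\item If a hexagon $T\subseteq Q$ spans $U$ and $U\cap\spn X$ is a line, then this line contains a member of $T$. Otherwise, by (U2), its primitive vector would have determinant $\pm1$ with each of three vectors that sum to zero.
\end{enumerate}

\begin{lemma}\label{lem:tree}
Given a totally unimodular matrix $A$, one can compute in polynomial time a tree with a set $Q_v=-Q_v$ at each node $v$ such that:
\begin{enumerate}
\item The union $Q$ of the sets $Q_v$ is unimodular and contains the nonzero columns of $A$.
\item For each edge $vw$, the spans of the vectors on its two sides intersect in the span of a joint $T_{vw}\subseteq Q_v\cap Q_w$.
\item The matroid of each $Q_v$ is graphic, or has rank five, or is the cographic matroid of a graph $G_v$. In the last case, the hexagons on the edges at $v$ are the stars of distinct vertices of degree three in $G_v$.
\end{enumerate}
\end{lemma}

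\begin{proof}
Start with one node holding the nonzero columns and their negatives. A \emph{separation} of $Q_v$ is a partition of its pairs into $X_1,X_2$ such that $U=\spn X_1\cap\spn X_2$ has dimension $0$, $1$ or $2$, and each $X_i$ has at least $1$, $2$ or $4$ pairs, respectively. Separations can be found in polynomial time by matroid intersection \cite[Ch.~20]{s-86}. While some $Q_v$ has one, we choose one with $\dim U$ smallest and split $v$ as follows.

Each joint at $v$ lies in $\spn X_1$ or in $\spn X_2$, since two of the three pairs of a hexagon are on the same side. Assign the branch behind the joint to such a side. Let $Q^i$ consist of $X_i$ and the vectors in the branches assigned to it. By property 2, $\spn Q^1\cap\spn Q^2=U$. If $\dim U\le1$, let $T$ be the set of primitive vectors of $U$.

\smallskip\noindent\emph{Finding a hexagon.}
Suppose $\dim U=2$. Let $T_i$ be the set of primitive vectors $p$ such that $U\cap\spn X=\R p$ for some independent $X\subseteq Q^i$. We claim that $T_i$ has at least three pairs. If not, then $T_i\subseteq\{\pm p,\pm q\}$ for some basis $p,q$ of $U$. Add $p$ and $q$ as new elements to the matroid of $X_i$. A circuit containing both would give a third pair in $T_i$, so they lie in different components. Hence $X_i$ splits into $X',X''$ with $\spn(X'\cup\{p\})\cap\spn(X''\cup\{q\})=\{0\}$. It follows that $\spn X'\cap\spn(Q_v\setminus X')\subseteq\R p$, and likewise for $X''$ and $q$. One of $X',X''$ has at least two pairs, which contradicts the minimality of $\dim U$.

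By (U2), $\det(p,q)\in\{0,\pm1\}$ for all $p\in T_1$ and $q\in T_2$. Suppose $p\in T_1\setminus T_2$. Then three points of $T_2$ lie on the line $\det(p,\cdot)=1$. For each $p'\in T_1\setminus\{\pm p\}$, the form $\det(p',\cdot)$ takes three distinct values in $\{0,\pm1\}$ at these points, so it vanishes at the middle one. This leaves at most two pairs in $T_1$, a contradiction. By symmetry $T_1=T_2=:T$. Nonparallel members of $T$ have determinant $\pm1$, so $T$ is a hexagon.

\smallskip\noindent\emph{The set $Q\cup T$ is unimodular.}
Consider an independent set that is the disjoint union of $Y_1\subseteq Q^1$, $Y_2\subseteq Q^2$ and a nonempty $T'\subseteq T$. Since $\dim U\le2$, we may assume $U\cap\spn Y_2=\{0\}$. Let $z$ be an integer point in the span of this set. The union of $Y_2$ with a basis of $Q^1$ is independent, so the coefficients of $z$ on $Y_2$ are integers. Subtract this part from $z$. Next choose an independent $Y\subseteq Q^2$ with $U\cap\spn Y=\spn T'$. Then $Y_1\cup Y$ is independent, so the coefficients on $Y_1$ are integers. What remains is an integer point of $\spn T'$, and $T'$ generates all such points.

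\smallskip\noindent\emph{Splitting and termination.}
Replace $v$ by two adjacent nodes with sets $X_1\cup T$ and $X_2\cup T$, each keeping its branches. By (U3), $Q\cap U\subseteq T$, so each old joint lies in the set of its new node. Thus properties 1 and 2 persist. If $Q_v$ has rank $r$, then the new ranks satisfy $r_1,r_2<r$ and $r_1+r_2\le r+2$. By induction, a set of rank $r\ge1$ yields at most $r^2$ final nodes: use $2^{r-1}\le r^2$ for $r\le4$, and $(r-1)^2+9\le r^2$ for $r\ge5$.

The final matroids are internally $4$-connected. By Seymour's theorem \cite{s-80,o-11}, each is graphic, cographic, or the rank-five matroid $R_{10}$. The graphs can be found in polynomial time \cite[Ch.~20]{s-86}. If a matroid is cographic but not graphic, then its graph $G_v$ is simple and $3$-connected, and a hexagon is a cut of three edges. If such a cut were not the star of a vertex, each shore would contain at least three edges. Giving one cut edge to one shore and two to the other would then produce a separation. Finally, if several edges at such a node carry the same hexagon $T$, insert one new node with the graphic set $T$ between the node and those neighbors.
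\eoproof\end{proof}

\subsection{Flow Systems and Potential Systems}

We now describe how a node combines its children. A \emph{gadget} $w$ consists of a set $E_w$ and a subspace $W_w\subseteq\R^{E_w}$. We consider families of gadgets whose sets $E_w$ are disjoint and have union $E$, and we write $x_w$ for the restriction of $x\in\R^E$ to $E_w$.

\begin{definition}\label{def:systems}
A \emph{system} is the space $W$ of all $x\in\R^E$ that have $x_w\in W_w$ for every $w$ and satisfy a coupling condition of one of the following types. In the last two types, each gadget has a set $V_w$ of at most three \emph{terminals} in a common finite set $V$.
\begin{enumerate}
\item In a \emph{small system}, the condition consists of at most five linear equations.
\item In a \emph{flow system}, the condition is $\sum_w\partial_wx_w=0$. Here $\partial_w\colon W_w\to\R^V$ is linear, and it maps each elementary vector to zero or to a multiple of $\mathbf e_b-\mathbf e_a$ with $a,b\in V_w$.
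\item In a \emph{potential system}, each gadget has a linear map $d_w\colon W_w\to\R^{V_w}/\R\mathbf 1$. The condition is that some \emph{potential} $\pi\in\R^V$ restricts to $d_wx_w$ on each $V_w$. We require that the space $\widehat W_w$ is regular, where $\widehat W_w$ is obtained by appending to each $x\in W_w$ the pairwise differences of the entries of $d_wx$.
\end{enumerate}
\end{definition}

Root the tree of Lemma~\ref{lem:tree} at any node. For each column $a$ of $A$, attach a new \emph{column leaf} with set and joint $\{\pm a\}$ to a node containing $a$. A zero column is attached anywhere, with the empty joint. For a node $v$, let $E_v$ index the columns in its subtree. Let $T_v$ be the joint to its parent, which is empty at the root, and put
\[
U_v=\spn T_v,\qquad W_v=\{x\in\R^{E_v}\colon Ax\in U_v\}.
\]
By property 2, the restriction of any $x\in\ker(A)$ to $E_v$ lies in $W_v$.

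\begin{lemma}\label{lem:systems}
If $v$ is not a column leaf, then $W_v$ is a system, computable in polynomial time. Its gadgets are the pairs $(E_w,W_w)$ for the children $w$ of $v$, and possibly some gadgets with no coordinates.
\end{lemma}

\begin{proof}
By property 2, $x\in W_v$ if and only if $x_w\in W_w$ for each child $w$ and $\sum_wAx_w\in U_v$. If $Q_v$ has rank five, this is a small system. In the other cases we use the fact that a regular space is determined by its matroid up to the signs of the coordinates \cite{o-11}.

In the graphic case, a linear isomorphism takes $Q_v$ to the vectors $\pm(\mathbf e_a-\mathbf e_b)$ for the edges $ab$ of a graph. Each nonempty joint is an edge or a triangle, whose vertices become the terminals. Working modulo $U_v$ amounts to merging the vertices of $T_v$. Let $\partial_wx$ be the resulting image of $Ax$. If $x\in W_w$ is elementary and $Ax\ne0$, then the columns in its support are independent and their span meets $U_w$ in a line. By (U3), $Ax$ is a multiple of a member of $T_w$. Hence we have a flow system.

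In the cographic case, assign a vector $t_\varepsilon\in Q_v$ to each oriented edge $\varepsilon$ of $G_v$ so that $\sum_\varepsilon\xi_\varepsilon t_\varepsilon=0$ exactly when $\xi$ is a vector of potential differences. Subdivide each edge $\varepsilon$ into two end segments and one inner segment for each neighbor of $v$ with joint $\{\pm t_\varepsilon\}$. Give every segment the vector $t_\varepsilon$. The dependencies are still the vectors of potential differences.

A neighbor whose joint is a pair owns its inner segment, whose ends are its terminals. A neighbor whose joint is a hexagon owns the three end segments at the corresponding vertex, and their far ends are its terminals. A child with the empty joint has no terminals. This identifies $U_w$ with $\R^{V_w}/\R\mathbf1$, and $T_w$ with the nonconstant $0/1$-vectors. Let $d_wx$ be the image of $Ax$. Each unowned segment becomes a gadget with no coordinates, which forces equal potentials at its ends. The segments of the parent impose no condition. Then $\sum_wAx_w\in U_v$ holds exactly when a potential exists.

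It remains to check regularity. Take an elementary vector of $\widehat W_w$ with first part $x$. If $Ax=0$, then $x$ is elementary in $\ker(A)$ and we are done. Otherwise the columns in $\supp x$ are independent, so $\dim W_w(\supp x)\le2$. If this dimension is one, then $Ax$ is a multiple of a member of $T_w$ by (U3). If it is two, then minimality forces two terminals to have equal potential, with the same conclusion. Scale so that $Ax\in T_w$. Then the differences lie in $\{0,\pm1\}$, and so do the entries of $x$ by (U1).
\eoproof\end{proof}

\section{Enumeration at a Single Node}\label{sec:nodes}

Fix $\rho$. The \emph{node problem} is to list the rays of
\[
L=\{x\in W\colon \Phi x=0,\ x\ge0\},
\]
where $W$ is a system and $\Phi$ has at most $\rho$ rows. For each gadget, the input also contains a \emph{catalogue}: a finite set $\cZ_w\subseteq(W_w)_+$ such that $x_w\in\cone(\cZ_w)$ for all $x\in L$. In this section $N$ denotes the number of rays of $L$. By Lemma~\ref{lem:cones}(a), each face $F$ of $L$ satisfies
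\begin{equation}\label{eq:rank}
\dim W(\supp F)\le\dim F+\rho.
\end{equation}

\subsection{Small Systems and Flow Systems}

In a flow system, each ray is made of $O(1)$ paths. We grow candidate paths one arc at a time, as in \cite{rt-75}, and prune them by linear programming, as in \cite{bl-98}. The task is to bound the number of surviving paths in terms of $N$.

\begin{proposition}\label{prop:flow}
For fixed $\rho$, the node problem for small systems and flow systems can be solved in polynomial total time.
\end{proposition}

\begin{proof}
After decomposing its members, we may assume that $\cZ_w$ consists of distinct rays of $(W_w)_+$. Let $\cZ$ be the union of the catalogues, and put
\[
x(\lambda)=\sum_{z\in\cZ}\lambda_zz,\qquad \Lambda=\{\lambda\in\R^{\cZ}\colon\lambda\ge0,\ x(\lambda)\in L\}.
\]
The map $\lambda\mapsto x(\lambda)$ takes $\Lambda$ onto $L$, so each ray of $L$ is the image of a ray of $\Lambda$. In a small system, a ray of $\Lambda$ has at most $\rho+6$ nonzero entries, and brute force suffices.

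In a flow system, scale each $z\in\cZ_w$ so that $\partial_wz$ is zero or equals $\mathbf e_b-\mathbf e_a$. Regard $z$ as a \emph{loop}, incident with no vertex, or as an arc from $a$ to $b$. Then $\Lambda$ is the cone of circulations in a digraph $D$, cut by at most $\rho$ equations. The support of a ray of $\Lambda$ therefore has a cycle space of dimension at most $\rho+1$. For a vector $x\ge0$, let $D(x)$ consist of the arcs and loops $z$ with $\supp z\subseteq\supp x$.

All paths below are directed and simple. A path is \emph{unbranched} in a subgraph if it lies in the subgraph and no other arc of the subgraph meets its inner vertices. Let $\cP$ be the set of paths $\Pi$ such that
\begin{enumerate}[(i)]
\item $\Pi$ is unbranched in $\supp\lambda$ for some $\lambda\in\Lambda$, and
\item $D(\sum_{z\in\Pi}z)$ consists of the arcs of $\Pi$ only.
\end{enumerate}
Both conditions pass to subpaths and can be tested in polynomial time. Hence we can list $\cP$ in time polynomial in the input size and $|\cP|$.

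\smallskip\noindent\emph{Each ray is built from $O(1)$ members of $\cP\cup\cZ$.}
Let $x=x(\lambda)$ be a ray of $L$, with $\lambda$ a ray of $\Lambda$. The support of $\lambda$ has no vertex of degree one, so it is a union of $O(1)$ loops and unbranched paths. Call $w$ \emph{bad} if $\partial_w$ is not injective on $W_w(\supp x_w)$. Kernel vectors from different gadgets are independent members of $W(\supp x)$. By \eqref{eq:rank}, at most $\rho+1$ gadgets are bad, and each has at most $\rho+3$ members in $\supp\lambda$.

If $w$ is not bad, then $W_w(\supp x_w)$ has dimension at most two, so $D(x)$ contains at most two members of $\cZ_w$. Their supports are incomparable. Thus any path in $\supp\lambda$ that avoids the arcs of bad gadgets satisfies (ii). So $\supp\lambda$ is a union of $O(1)$ members of $\cP$ and $O(1)$ single arcs and loops. We find all rays of $L$ by trying all such unions.

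\smallskip\noindent\emph{The size of $\cP$ is polynomial.}
Let $\Pi\in\cP$. We may take $\lambda$ in (i) to be a ray of $\Lambda$. Put $x=x(\lambda)$. Call $w$ \emph{special} if its members in $\supp\lambda$ contain a loop, an undirected cycle, or the first or last arc of $\Pi$. At most $\rho+3$ gadgets are special.

Let $c$ be an inner vertex of $\Pi$ that is not a terminal of a special gadget, and let $w$ be a gadget with terminal $c$. Then $w$ has at most two arcs in $\supp\lambda$. If it has at most one, it has no further arcs in $D(x)$. If it has two, they cover all three terminals, so one of them meets $c$ and lies on $\Pi$. Both ends of that arc are inner vertices of $\Pi$, so the other arc lies on $\Pi$ too. By (ii), $w$ again has no further arcs in $D(x)$. Hence the only arcs of $D(x)$ at $c$ are the two arcs of $\Pi$.

Cut $\Pi$ at the terminals of special gadgets. This gives $O(1)$ subpaths, each unbranched in $D(x)$. Consider one such subpath $\Pi'$ with at least three arcs. It has an inner vertex $c$ whose entering arc belongs to a gadget $w$ and whose leaving arc does not. Thus $(\partial_wx_w)_c\ne0$. Writing $x$ as a sum of rays of $L$, we find a ray $y$ with $\supp y\subseteq\supp x$ and $(\partial_wy_w)_c\ne0$.

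The ray $y$ is the image of a circulation in $D(y)\subseteq D(x)$. This circulation uses the arc entering $c$, and hence all of $\Pi'$. So $\Pi'$ is unbranched in $D(y)$, and it is determined by $y$, its first arc and its length. Including the subpaths with at most two arcs, there are at most $N|\cZ||V|+(|\cZ|+1)^2$ possible subpaths. The size of $\cP$ is at most a constant power of this number.
\eoproof\end{proof}

\subsection{Potential Systems}

Let $W$ be a potential system and $\sigma\subseteq E$. We write $W_w(\sigma)$ for $W_w(\sigma\cap E_w)$. A gadget $w$ \emph{links} two distinct terminals if $d_wx$ takes equal values at them for every $x\in W_w(\sigma)$. The \emph{blocks} of $\sigma$ are the connected components of the graph on $V$ formed by all links.

A gadget has at most three terminals, so all of its links lie in one block. We say that it \emph{belongs} to that block. A gadget with no links is \emph{open}. An \emph{inner vector} of $\sigma$ is a nonzero $x\in W_w(\sigma)$ with $d_wx=0$. It lies in $W(\sigma)$ and has potential zero.

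\begin{lemma}\label{lem:blocks}
Let $\sigma\subseteq E$, and let $\beta(\sigma)$ be its number of blocks.
\begin{enumerate}[(a)]
\item The potentials of the vectors in $W(\sigma)$ are exactly those that are constant on blocks, and
\[
\dim W(\sigma)=\beta(\sigma)-\beta(\emptyset)+\sum_w\dim\big(W_w(\sigma)\cap\ker d_w\big).
\]
\item The space $W/\sigma$ is a potential system. It is a direct sum with one summand for each open gadget and one for each block. The summand of a block $R$ is supported on the gadgets belonging to $R$.
\item If $\sigma$ has no inner vectors, then each coordinate $x_f$ with $f\in E_w$ is, on $W_w(\sigma)$, either zero or equal to $\pi_a-\pi_b$ for two terminals $a,b$ of $w$.
\end{enumerate}
\end{lemma}

\begin{proof}
The vectors of $\widehat W_w$ with first part in $W_w(\sigma)$ are spanned by elementary vectors. By regularity, $d_w(W_w(\sigma))$ is spanned by $0/1$-vectors. Since $|V_w|\le3$, it consists of all vectors that agree on linked terminals. A vector of $W$ determines its potential up to a constant on each block of $\emptyset$. This proves (a).

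For (b), project each gadget and keep only its linked terminals. The restricted map $d_w$ is well defined on the projection. The new space $\widehat W_w$ is a projection of the old one, so it is regular. Each vector of $W$ projects into the new system. Conversely, take a vector of the new system with potential $\pi$. Lift it in each gadget, and add a member of $W_w(\sigma)$ so that it matches $\pi$ on all of $V_w$. The result lies in $W$. The direct sum is immediate, because different summands share no terminals.

For (c), $d_w$ is injective on $W_w(\sigma)$. If this space has dimension one, its generator is elementary in $\widehat W_w$, and the claim follows. If it has dimension two, consider the three vectors whose potentials are the indicators of the three terminals. Each is elementary in $\widehat W_w$, so $x_f$ takes values in $\{0,\pm1\}$ on them. The three values sum to zero, so they are all zero or are $1,-1,0$ in some order.
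\eoproof\end{proof}

For $x\in W/\sigma$ and a block $R$, we write $x^R$ for the component of $x$ in the summand of $R$.

Call a face $F$ of $L$ with support $\sigma$ \emph{pure} if $\Phi$ vanishes on $W(\sigma)$. In that case $F=W(\sigma)_+$ and $\spn F=W(\sigma)$. In general, $L/F$ is cut out of $(W/\sigma)_+$ by the condition $\Phi x\in\Phi(W(\sigma))$. If $F$ is not pure, this takes at most $\rho-1$ equations. Listing the rays of $L/F$ is then a node problem with smaller $\rho$, whose catalogues are the projected ones.

The algorithm uses two lists of polynomial size. A \emph{trace} of $w$ is a union of at most $\rho+6$ supports of members of $\cZ_w$. If $G$ is a face of $L$ of dimension at most four, then $\dim W_w(\supp G)\le\rho+6$ by \eqref{eq:rank} and Lemma~\ref{lem:blocks}(a). Hence $E_w\cap\supp G$ is a trace by Lemma~\ref{lem:cones}(d).

The \emph{test forms} of a pure face with support $\sigma$ are the following forms on $W/\sigma$:
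\begin{itemize}
\item the coordinates $x_f$ with $f\notin\sigma$;
\item the forms $x\mapsto\chi(x^R)$, where $R$ is a block of $\sigma$ and $\chi=\pi_s-\pi_t-x_g-x_h$ vanishes on $W(\sigma)$. Here $s,t$ lie in one block of $\emptyset$, and either or both of $x_g,x_h$ may be omitted.
\end{itemize}

Algorithm~\ref{alg:potential} maintains a set $\cR$ of rays of $L$. A face is \emph{complete} if all of its rays are in $\cR$. In particular, $\{0\}$ is complete.

\begin{algorithm}[ht]
\caption{Enumeration for a Potential System}\label{alg:potential}
\begin{algorithmic}[1]
\State $\cR\gets$ all rays of $L$ whose support is a union of at most $\rho+1$ traces\label{line:init}
\Repeat
\For{each face $F$ with $\dim F\le5$ that is the smallest face containing some at most five rays of $\cR$}
\State add all rays of $F$ to $\cR$\label{line:complete}
\EndFor
\For{each complete face $F$ with $\dim F\le4$ that is not pure}
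\State list the rays of $L/F$ recursively, and add a lift of each to $\cR$\label{line:recurse}
\EndFor
\For{each complete pure face $F$ with $\dim F\le3$ and each of its test forms $\psi$}
\For{each face $H$ of $L/F$ given by confining the support in at most two gadgets to traces}
\State if $H$ has a ray with $\psi>0$, add a lift of one such ray to $\cR$\label{line:test}
\EndFor
\EndFor
\Until{a full pass adds no new ray}
\State \textbf{return} $\cR$
\end{algorithmic}
\end{algorithm}

From now on $\cR$ is the final set. Let $F$ be complete with $\dim F\le4$. Call a ray of $L/F$ \emph{known} if the corresponding face of $L$ is complete, and \emph{hidden} otherwise. By line~\ref{line:complete}, a ray is known exactly when some member of $\cR$ projects onto it. This has two consequences.
\begin{enumerate}[(H1)]
\item If $L/F$ has a hidden ray, then $F$ is pure, by line~\ref{line:recurse}.
\item If $F_0$ is a face of $F$, then each hidden ray of $L/F$ is the image of a hidden ray of $L/F_0$.
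\end{enumerate}

\begin{lemma}\label{lem:adjacent}
Let $F$ be complete with $\dim F\le3$, and suppose that $L/F$ has a hidden ray on which a test form $\psi$ is positive. Let $\Omega$ be the union of the coordinate sets of at most two gadgets. Then $L/F$ has a hidden ray $x$ and a known ray $y$ such that:
\begin{enumerate}[(a)]
\item $\psi(x)>0$, $\psi(y)>0$ and $\supp y\not\subseteq\Omega$;
\item the face $F'$ of $L$ corresponding to $y$ is complete and pure, and $x$ projects onto a hidden ray of $L/F'$;
\item $y$ lies in a single summand of $W/\supp F$.
\end{enumerate}
\end{lemma}

\begin{proof}
Among the hidden rays with $\psi>0$, choose $x^0$ with $\Omega\cap\supp x^0$ inclusion-minimal. Let $H$ be the face of $L/F$ on which the coordinates in $\Omega\setminus\supp x^0$ vanish. This face is examined in line~\ref{line:test}, so it has a known ray with $\psi>0$. By Lemma~\ref{lem:cones}(c), $H$ has adjacent rays $x,y$ with $\psi>0$, where $x$ is hidden and $y$ is known.

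By minimality, $x$ and $x^0$ have the same support in $\Omega$. If $\supp y\subseteq\Omega$, then $\supp y\subseteq\supp x$, which is impossible for distinct rays. This proves (a).

By adjacency, $x$ projects onto a ray of $L/F'$. The corresponding face of $L$ contains the face corresponding to $x$, so it is not complete. By (H1), both $F$ and $F'$ are pure, which proves (b). Therefore $\dim W(\supp F')=\dim W(\supp F)+1$. So $y$ is an elementary vector of $W/\supp F$, and (c) follows.
\eoproof\end{proof}

\begin{lemma}\label{lem:open}
If $F$ is complete and $\dim F\le3$, then each hidden ray of $L/F$ vanishes on all open gadgets.
\end{lemma}

\begin{proof}
Suppose that a hidden ray has $x_f>0$ for some $f$ in an open gadget $w$. Apply Lemma~\ref{lem:adjacent} with $\psi=x_f$ and $\Omega=E_w$. Since $y_f>0$, part (c) gives $\supp y\subseteq E_w$, contrary to (a).
\eoproof\end{proof}

Repeated use of Lemma~\ref{lem:adjacent} would produce complete faces of growing dimension, and there are too many of these to examine. The next proof chooses the test forms so that the blocks always form a chain. Two consecutive blocks can then be merged after each step, which keeps the dimension at most two.

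\begin{proposition}\label{prop:potential}
For fixed $\rho$, Algorithm~\ref{alg:potential} solves the node problem for potential systems in polynomial total time.
\end{proposition}

\begin{proof}
We use induction on $\rho$. For $\rho=0$ all faces are pure, so there are no recursive calls. There are at most $N+1$ passes. Each performs polynomially many polynomial-time steps and recursive calls, and each call concerns a cone with at most $N$ rays. This gives the running time. Suppose, for a contradiction, that some ray of $L$ is missing from $\cR$.

\smallskip\noindent\emph{States.}
Let $x$ be a missing ray. If $d_wx_w=0$ for all $w$, then each $x_w$ lies in $W(\supp x)$. By \eqref{eq:rank}, at most $\rho+1$ of them are nonzero, so $x$ is found in line~\ref{line:init}. Hence the potential of $x$ has $\pi_s>\pi_t$ for two terminals $s,t$ of some gadget. Let $V_0$ be the block of $\emptyset$ containing them. Normalize all potentials to vanish at a fixed vertex of $V_0$. We write $\pi_R$ for the value of a potential that is constant on $R$.

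A \emph{state} consists of a complete face $F$ with support $\sigma$, a partition $V_0=I\cup R\cup J$ with $R\ne\emptyset$, and linear forms $p,q$ on $W$, such that:
\begin{enumerate}[(S1)]
\item $\sigma$ has no inner vectors. Its blocks are those of $\emptyset$, except that $V_0$ is replaced by the nonempty sets among $I,R,J$.
\item If $I=\emptyset$, then $p=\pi_s$ for some $s\in R$. Otherwise $p=\pi_s-x_g$, where $s\in I$ and $x_g=\pi_I-\pi_R$ on $W(\sigma)$.
\item If $J=\emptyset$, then $q=\pi_t$ for some $t\in R$. Otherwise $q=\pi_t+x_h$, where $t\in J$ and $x_h=\pi_R-\pi_J$ on $W(\sigma)$.
\item Some hidden ray $x$ of $L/F$ has $(p-q)(x^R)>0$.
\end{enumerate}
By (S1), $\dim F\le2$. Both $p$ and $q$ equal $\pi_R$ on $W(\sigma)$, so $\psi(x):=(p-q)(x^R)$ is a test form. The missing ray gives a state with $F=\{0\}$ and $R=V_0$. Choose a state with $|R|$ smallest. We construct a smaller one.

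\smallskip\noindent\emph{The block $R$ splits.}
Apply Lemma~\ref{lem:adjacent} to $\psi$, where $\Omega$ consists of the coordinates of the gadgets containing $g$ and $h$, as far as these are present. We obtain $x$, $y$ and a pure face $F'$. Its support $\sigma'$ satisfies $\dim W(\sigma')=\dim W(\sigma)+1$. Since $\psi(y)>0$, we have $y=y^R$.

Suppose that $\sigma'$ has an inner vector $z$. It is not in $W(\sigma)$, so it projects to a nonzero multiple of $y$. As $\supp y\not\subseteq\Omega$, the gadget of $z$ contains neither $g$ nor $h$. Then $(p-q)(z)=0$, contrary to $\psi(y)>0$. So $\sigma'$ has no inner vectors. By Lemma~\ref{lem:blocks}(a), exactly one block splits, and it splits in two. This block is $R$, since only gadgets belonging to $R$ have gained support.

\smallskip\noindent\emph{The new blocks form a chain.}
Suppose $I\ne\emptyset$. By Lemma~\ref{lem:blocks}(c) and (S2), the gadget $w$ containing $g$ has terminals $a\in I$ and $b\in R$ with
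\begin{equation}\label{eq:port}
x_g=\pi_a-\pi_b\quad\text{on }W_w(\sigma').
\end{equation}
Let $R_1$ be the new block containing $b$. If $I=\emptyset$, let $R_1$ be the new block containing $s$. In both cases $p=\pi_{R_1}$ on $W(\sigma')$. Likewise, $q=\pi_{R_2}$ on $W(\sigma')$ for a new block $R_2$. Since $\psi(y)>0$, the blocks $R_1$ and $R_2$ are distinct.

Choose $f\in\supp y\setminus\supp x$. The $f$-th coordinate vanishes on $W(\sigma)$ and is positive on $y$. By Lemma~\ref{lem:blocks}(c), it equals $\pi_{R_1}-\pi_{R_2}$ on $W(\sigma')$. A relative interior point of $F'$ is positive at $g$, $f$ and $h$. It therefore satisfies $\pi_I>\pi_{R_1}>\pi_{R_2}>\pi_J$, where empty blocks are omitted. Each coordinate in $\sigma'$ is a difference of two of these potentials and is positive at that point. Since $F'$ is pure, it follows that
\begin{equation}\label{eq:chain}
F'=\{z\in W(\sigma')\colon \pi_I\ge\pi_{R_1}\ge\pi_{R_2}\ge\pi_J\}.
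\end{equation}

\smallskip\noindent\emph{One half retains a hidden ray.}
Let $\chi$ be $p-q$ minus the $f$-th coordinate. It vanishes on $W(\sigma')$, and $\chi(x^R)>0$ because $f\notin\supp x$. Let $x'$ be the projection of $x$ to $L/F'$. This ray is hidden and $\dim F'\le3$, so it vanishes on the open gadgets of $\sigma'$ by Lemma~\ref{lem:open}. Thus $x^R$ projects to $(x')^{R_1}+(x')^{R_2}$, and $\chi$ is positive on one of the two terms. Negating all potentials exchanges the roles of $I$ and $J$, so we may assume $\chi((x')^{R_2})>0$.

Let $z\in W$ be a lift of $(x')^{R_2}$. For each gadget $w$ not belonging to $R_2$ we have $z_w\in W_w(\sigma')$. So the potential of $z$ is constant on $I$ and on $R_1$. If $I\neq\emptyset$, the gadget containing $g$ has a terminal in each of $I$ and $R_1$. It has at most one terminal in $R_2$, so it does not belong to $R_2$, and \eqref{eq:port} holds for $z$. Hence $p(z)=\pi_{R_1}(z)$, which is also true if $I=\emptyset$. Choose $s'\in R_1$, and let $p'$ be $\pi_{s'}$ minus the $f$-th coordinate. Then $p'-q$ vanishes on $W(\sigma')$, and
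\begin{equation}\label{eq:positive}
(p'-q)\big((x')^{R_2}\big)=\chi\big((x')^{R_2}\big)>0.
\end{equation}

\smallskip\noindent\emph{The other half is merged away.}
If $I=\emptyset$, let $F''=F'$. Otherwise let $F''$ be the facet of \eqref{eq:chain} on which $\pi_I=\pi_{R_1}$. This face is complete and pure, and its support $\sigma''$ has no inner vectors. By Lemma~\ref{lem:blocks}(a), the blocks of $\sigma''$ in $V_0$ are $I\cup R_1$, $R_2$ and, if nonempty, $J$. So (S1)--(S3) hold with the forms $p'$ and $q$.

By (H2), $x'$ is the image of a hidden ray $x''$ of $L/F''$. A gadget that belongs to $R_2$ for $\sigma'$ also does so for $\sigma''$. A gadget that belongs to $R_2$ for $\sigma''$ either does so for $\sigma'$, or is open for $\sigma'$, in which case $x'$ vanishes on it. Therefore $(x'')^{R_2}$ projects to $(x')^{R_2}$, and \eqref{eq:positive} gives (S4).

We have found a state with middle block $R_2\subsetneq R$, a contradiction.
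\eoproof\end{proof}

\section{Enumeration over Nearly Totally Unimodular Polyhedra}\label{sec:global}

\subsection{Side Constraints}

\begin{theorem}\label{thm:rows}
Fix $k$. If $A$ is totally unimodular and $\Phi$ has at most $k$ rows, then the rays of $L=\{x\ge0\colon Ax=0,\ \Phi x=0\}$ can be enumerated in polynomial total time.
\end{theorem}

\begin{proof}
Let $L$ have $N$ rays, and build the rooted tree of Section~\ref{sec:decomposition}. Let $L_v$ be the projection of $L$ onto the coordinates in $E_v$. It has at most $N$ rays, each the restriction of a ray of $L$ and hence of polynomial encoding length. We compute these rays from the bottom up. Column leaves need one linear program each, and $L_v=L$ at the root.

Consider a node $v$ whose children have been processed. For $y\in W_v$ put $\Phi_vy=(Ay,\Phi y)\in U_v\times\R^k$, and let $\Gamma_v=\Phi_v(L_v)$. We claim that
\begin{equation}\label{eq:projection}
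L_v=\{y\in(W_v)_+\colon\Phi_vy\in\Gamma_v\}.
\end{equation}
One inclusion is clear. For the other, suppose that $y\in(W_v)_+$ has the same image under $\Phi_v$ as the restriction of some $x\in L$. Replacing that restriction by $y$ changes neither $Ax$ nor $\Phi x$, so it gives a point of $L$.

We first compute generators of $\Gamma_v$. Keep a list of rays of $L$, initially empty. Their images lie in a space of dimension at most $k+2$, so we can describe the cone they generate by inequalities in polynomial time. Test each inequality over $L$ by linear programming, and add a violating ray if there is one. After at most $N$ additions we have generators $\gamma_1,\dots,\gamma_\ell$ of $\Gamma_v$ with $\ell\le N$.

By \eqref{eq:projection}, $L_v$ is the projection of
\[
L'=\Big\{(y,\mu)\in W_v\times\R^\ell\colon \Phi_vy=\sum_j\mu_j\gamma_j,\ y\ge0,\ \mu\ge0\Big\}.
\]
By Lemma~\ref{lem:systems}, $W_v\times\R^\ell$ is a system, in which each $\mu_j$ is a gadget with no terminals and catalogue $\{1\}$. For each child $w$, the rays of $L_w$ form a catalogue. Thus listing the rays of $L'$ is a node problem with $\rho=k+2$.

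Let $(y,\mu)$ be a ray of $L'$. By \eqref{eq:rank}, both $|\supp\mu|$ and $\dim W_v(\supp y)$ are at most $k+3$. By Lemma~\ref{lem:cones}(d), $\supp y$ is a union of at most $k+3$ supports of rays of $L_v$. A ray is determined by its support, so $L'$ has at most $(N+1)^{2k+6}$ rays. Propositions~\ref{prop:flow} and~\ref{prop:potential} list them in time polynomial in the input size and $N$.

Project these rays, scale them to coprime integers, and discard redundant vectors by linear programming. This leaves the rays of $L_v$. At most $N$ vectors pass to the parent, so the bounds do not compound along the tree.
\eoproof\end{proof}

\subsection{Low-rank Perturbations}

Side constraints shrink a regular space, while side variables enlarge it. We treat enlargement by traversing the adjacency graph, as Provan \cite{p-94} did for network polyhedra.

\begin{theorem}\label{thm:spaces}
Fix $j$ and $k$. Suppose that we are given subspaces $S,W,S_0$ of $\R^E$, where $W$ is regular and $S_0\subseteq S\cap W$ has codimension at most $j$ in $S$ and at most $k$ in $W$. Then the rays of $S_+$ can be enumerated in polynomial total time.
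\end{theorem}

\begin{proof}
We use induction on $j$. The case $j=0$ is Theorem~\ref{thm:rows}. Let $S_+$ have $N$ rays. By Lemma~\ref{lem:cones}(d), the support of a ray of $(S_0)_+$ is a union of at most $j+1$ supports of rays of $S_+$. So $(S_0)_+$ has at most $(N+1)^{j+1}$ rays. We list them by Theorem~\ref{thm:rows} and keep those that are rays of $S_+$.

Choose forms $\theta_1,\dots,\theta_j$ on $S$ with common kernel $S_0$. Each remaining ray has $\theta>0$ for some $\theta\in\{\pm\theta_1,\dots,\pm\theta_j\}$. By Lemma~\ref{lem:cones}(c), it suffices to find one such ray for each $\theta$ and to list the neighbors of any given ray $y$ with $\theta(y)>0$.

Let $\sigma=\supp y$. The neighbors of $y$ correspond to the rays of $(S/\sigma)_+$, of which there are at most $N$. Since $y$ projects to zero, we have $S/\sigma=(S\cap\ker\theta)/\sigma$. Hence $S_0/\sigma$ has codimension at most $j-1$ in $S/\sigma$, and at most $k$ in the regular space $W/\sigma$. The induction hypothesis applies.
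\eoproof\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
We may assume that $P$ is nonempty. Write $\binom AB=\binom{A_0}{B_0}+M_1$, where the first summand is totally unimodular and $\rank(M_1)\le k$. Put
\begin{align*}
S&=\{(\tau d-Bx,\ \tau)\colon Ax=\tau b\},\\
W&=\{(-B_0x,\ 0)\colon A_0x=0\},\\
S_0&=\{(-B_0x,\ 0)\colon A_0x=0,\ M_1x=0\}.
\end{align*}
The space $W$ is a projection of the kernel of a totally unimodular matrix with a zero coordinate appended, so it is regular. The space $S_0$ has codimension at most $k$ in $W$ and at most $k+1$ in $S$. Since $P$ is pointed, $S_+$ is linearly isomorphic to the homogenization of $P$. Its rays with $\tau>0$ give the vertices of $P$, and its rays with $\tau=0$ give the extreme rays of $P$. Now apply Theorem~\ref{thm:spaces}.
\eoproof\end{proof}

\subsection{Applications}

We return to the polyhedral model. For nearly totally unimodular matrices, each of its faces can be enumerated in time that depends on the size of that face, however many other circuits there are.

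\begin{corollary}\label{cor:circuits}
Fix $k$, let $P$ be as in Theorem~\ref{thm:main}, and let $I^+,I^-\subseteq\{1,\dots,m_B\}$. The circuits $g$ of $P$ with $(Bg)_i\ge0$ for $i\in I^+$ and $(Bg)_i\le0$ for $i\in I^-$ can be enumerated in polynomial total time. This includes the strictly feasible circuits at a given point and the circuits that are sign-compatible with a given direction.
\end{corollary}

\begin{proof}
Consider the face of $C_{A,B}$ with $y^-_i=0$ for $i\in I^+$ and $y^+_i=0$ for $i\in I^-$. By \cite{bv-18}, it is pointed, and its rays are the required circuits together with at most $m_B$ rays that have $x=0$. Its constraint matrix arises from $\binom AB$ by appending signed unit columns and rows. This preserves both the total unimodularity of $M_0$ and the rank of $M_1$, so Theorem~\ref{thm:main} applies.
\eoproof\end{proof}

Theorem~\ref{thm:spaces} also solves the convex hull problem for these matrices.

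\begin{corollary}\label{cor:hull}
For fixed $k$, the facets of the convex hull of the columns of a $k$-nearly totally unimodular matrix $M$ can be enumerated in polynomial total time.
\end{corollary}

\begin{proof}
We may assume that the hull is not a point. Let $S$ be spanned by the rows of $M$ and the all-ones vector. The rays of $S_+$ are the slack vectors of the facets. Let $W$ be the row space of $M_0$, and let $S_0=\{c^TM_0\colon c^TM_1=0\}$. Then $W$ is regular, and $S_0$ has codimension at most $k$ in $W$ and at most $k+1$ in $S$. Apply Theorem~\ref{thm:spaces}.
\eoproof\end{proof}

\end{document}
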